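# A SHORT CONVERGENCE PROOF FOR QUASI-NEWTON METHODS FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Josephy proved that a quasi-Newton method converges locally and linearly to a strongly regular solution of a generalized equation, provided that the derivative is Lipschitz continuous, the initial matrix is close to the derivative at the solution, and the update has bounded deterioration. We give a short proof of this theorem, with explicit constants, starting from the definition of strong regularity.

One contraction, on a ball centred at the current iterate, produces the next iterate, identifies it as the closest solution of the subproblem, and bounds its error. One nonincreasing quantity controls the matrices. No perturbation theorem or implicit function theorem is used.

The same basic estimate gives Josephy's second theorem: convergent iterates that satisfy the Dennis–Moré condition converge Q-superlinearly.

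**AMS Subject Classification:** 90C53, 49J53, 65K15

**Key Words:** Generalized Equations, Strong Regularity, Quasi-Newton Methods, Bounded Deterioration.

## Significance and Explanation

Optimization and equilibrium problems are often solved through a succession of linear models, each built from an approximate derivative. A convergence proof must handle a circularity: the iterates improve only while the approximation is good, and the approximation stays good only while the iterates improve. Here the two errors are added, with a suitable weight, and the sum is shown never to increase. The whole proof then reduces to the examination of a single step.

## 1. Introduction.

Fix a norm on $R^n$ and the matrix norm subordinate to it. We write $\mathbb B(x,r)$ for the closed ball with centre $x$ and radius $r$. Throughout, $C\subset R^n$ is nonempty, closed and convex, $D\subset R^n$ is nonempty, open and convex, and $F:D\to R^n$ is differentiable with
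$$\|F'(u)-F'(v)\|\le K\|u-v\|\qquad (u,v\in D).$$

**Definition 1.** For $x\in C$, the *normal cone* $N_C(x)$ consists of the vectors $v$ with $\langle v,u-x\rangle\le0$ for every $u\in C$. For $x\notin C$ it is empty. The *generalized equation* defined by $F$ and $C$ is
$$0\in F(x)+N_C(x).\tag{1}$$

**Definition 2** (Robinson [10]). Let $x^*\in D$ solve (1), and put $A:=F'(x^*)$. The solution is *strongly regular with constant $d$* if there are neighborhoods $V$ of $x^*$ and $Y$ of $0$ such that, for each $y\in Y$, the relation
$$y\in F(x^*)+A(z-x^*)+N_C(z)\tag{2}$$
has exactly one solution $z=\sigma(y)$ in $V$, and $\sigma$ is Lipschitz continuous on $Y$ with constant $d$.

In particular, $\sigma(0)=x^*$.

Josephy [9, Theorem 1] carried the local convergence theorem of Broyden, Dennis and Moré [4] over to strongly regular solutions of (1). His proof applies Robinson's perturbation theorem to two families of inverse maps. It then runs an induction in which the matrix errors are summed over all earlier steps. Aragón Artacho, Belyakov, Dontchev and López [2] proved linear convergence in Banach spaces under metric regularity, and established a perturbation theorem for that setting. Constrained problems are treated by Andreani, Carvalho, Secchin and Silva [1] and by da Silva Junior, Ferreira and Silva [5]. Those papers address more general problems, and we do not reprove their results.

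Our proof rests on two choices.

* The subproblem is solved on a ball centred at the *current iterate*, with radius $1+p$ times the current error, where $p$ is the desired rate. The estimate that keeps this ball invariant is already the convergence estimate. Also, a solution that is unique in this ball is the one closest to the iterate, as Josephy's hypothesis on the update requires.
* The matrix error and the iterate error are combined into one nonincreasing quantity. This removes the summation over earlier steps and the separate treatment of the first step.

The ingredients have precedents. Writing a perturbed generalized equation as a fixed point problem for $\sigma$ is Robinson's device [10], and Dontchev [7] applied a contraction principle directly to Newton subproblems. Weighted sums of a matrix error and an iterate error occur in the work of Rodomanov and Nesterov [11] on smooth minimization. Our contribution is the arrangement described above. The proof of superlinear convergence is essentially that of Bonnans [3] and Dontchev [8], and we include it to cover both theorems of [9].

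Section 2 describes the method and proves two elementary lemmas. Linear convergence is proved in Section 3 and superlinear convergence in Section 4. Section 5 tests the hypotheses on two scalar examples.

## 2. Quasi-Newton Methods.

From now on, $x^*$ is a strongly regular solution of (1), and $A,V,Y,\sigma,d$ are as in Definition 2. Given a point $x\in D$ and a matrix $B$, a quasi-Newton step solves the *subproblem*
$$0\in F(x)+B(z-x)+N_C(z)\tag{3}$$
for $z$, and then updates $B$. The subproblem may have several solutions.

**Definition 3.** Let $x_k\to x^*$. The convergence is *linear with rate* $p\in(0,1)$ if $\|x_{k+1}-x^*\|\le p\|x_k-x^*\|$ for all $k$. It is *Q-superlinear* if there are numbers $p_k\to0$ with $\|x_{k+1}-x^*\|\le p_k\|x_k-x^*\|$ for all large $k$.

The first lemma is the compact case of Banach's contraction principle. The second rewrites (3) in the form (2).

**Lemma 1.** *Let $Q\subset R^n$ be nonempty and compact, and let $\Phi:Q\to Q$ be Lipschitz continuous with constant $\lambda<1$. Then $\Phi$ has exactly one fixed point.*

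**Proof.** If $z$ minimizes $\|z-\Phi(z)\|$ over $Q$, then
$$\|z-\Phi(z)\|\le\|\Phi(z)-\Phi(\Phi(z))\|\le\lambda\|z-\Phi(z)\|,$$
so $z$ is fixed. Two fixed points satisfy $\|z-z'\|\le\lambda\|z-z'\|$ and hence coincide. ∎

**Lemma 2.** *For $x\in D$ and a matrix $B$, put*
$$h(z):=\big[F(x^*)+A(x-x^*)-F(x)\big]-(B-A)(z-x).$$
*Then*
$$\|h(z)\|\le\tfrac12K\|x-x^*\|^2+\|(B-A)(z-x)\|.\tag{4}$$
*If $z\in V$ and $h(z)\in Y$, then $z$ solves (3) if and only if $z=\sigma(h(z))$.*

**Proof.** The bracket equals $\int_0^1\big(A-F'(x^*+\tau(x-x^*))\big)(x-x^*)\,d\tau$, which gives (4). Adding $h(z)$ to both sides of (3) turns it into (2) with $y=h(z)$. ∎

## 3. Local Convergence.

**Definition 4.** Let $P$ be a class of $n\times n$ matrices. An *update function* $U$ assigns a nonempty set $U(x,B)\subset P$ to each $(x,B)\in D\times P$.

**Theorem 1.** *Let $x^*$ be a strongly regular solution of (1) with constant $d$. Let $\|\cdot\|_M$ be a matrix norm with $\|\cdot\|\le a\|\cdot\|_M$, let $W$ be a neighborhood of $A$, and let $a_1,a_2\ge0$. Suppose that the update function $U$ has bounded deterioration:*
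$$\|B_+-A\|_M\le(1+a_1m)\|B-A\|_M+a_2m,\qquad m:=\max\{\|x_+-x^*\|,\|x-x^*\|\},\tag{5}$$
*whenever $x\in D$, $B\in P\cap W$, $B_+\in U(x,B)$, and (3) has a unique solution $x_+$ closest to $x$.*

*Fix $p\in(0,1)$. Let $b,e>0$, put $\eta:=\frac12Ke+(1+p)b$, and assume that*
$$d\eta\le p,\qquad 2(a_1b+aa_2)e\le(1-p)b.\tag{6}$$
*Assume also that $b$ and $e$ are small enough that*
$$\mathbb B(x^*,e)\subset D,\quad \mathbb B(x^*,3e)\subset V,\quad \mathbb B(0,\eta e)\subset Y,\quad \{B:\|B-A\|_M<b/a\}\subset W.\tag{7}$$

*Start from any $x_0$ and $B_0\in P$ with $\|x_0-x^*\|<e$ and $\|B_0-A\|_M<b/(2a)$. Then, for every $k\ge0$ and however the matrices $B_{k+1}\in U(x_k,B_k)$ are chosen, the relation*
$$0\in F(x_k)+B_k(x_{k+1}-x_k)+N_C(x_{k+1})\tag{8}$$
*has a unique solution $x_{k+1}$ closest to $x_k$, and*
$$\|B_k-A\|_M<b/a,\qquad\|x_{k+1}-x^*\|\le p\|x_k-x^*\|.$$

**Proof.** Put $c:=b/(2e)$. Consider the pairs $(x,B)$ with $B\in P$ that satisfy
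$$t:=\|x-x^*\|<e,\qquad a\|B-A\|_M+ct<b.\tag{9}$$
The initial pair is one of them. Each of them satisfies $\|B-A\|\le a\|B-A\|_M<b$, and $B\in W$. It suffices to show that a step from such a pair is well defined, gives $\|x_+-x^*\|\le pt$, and preserves (9).

Let $Q:=\mathbb B(x,(1+p)t)$, which lies in $V$ by (7). For $z\in Q$, inequality (4) gives $\|h(z)\|\le\eta t$. Hence $h(z)\in Y$ and
$$\|\sigma(h(z))-x^*\|\le d\eta t\le pt.$$
Thus $\sigma\circ h$ maps $Q$ into $\mathbb B(x^*,pt)\subset Q$, with Lipschitz constant $db\le d\eta<1$. By Lemmas 1 and 2, the subproblem has exactly one solution $x_+$ in $Q$, and $\|x_+-x^*\|\le pt$. Since $Q$ is centred at $x$, every other solution is farther from $x$.

Therefore (5) applies, with $m=t$. Together with (6), it gives, for every $B_+\in U(x,B)$,
$$a\|B_+-A\|_M\le a\|B-A\|_M+(a_1b+aa_2)t\le a\|B-A\|_M+(1-p)ct.$$
Adding $c\|x_+-x^*\|\le pct$ yields
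$$a\|B_+-A\|_M+c\|x_+-x^*\|\le a\|B-A\|_M+ct<b.$$
So $(x_+,B_+)$ satisfies (9). ∎

Conditions (6) and (7) can be met for every $p$, by choosing first $b$ and then $e$ sufficiently small.

Theorem 1 contains Theorem 1 of [9]. There, with $db<1$, it is assumed that
$$d(1-db)^{-1}\big(\tfrac32Ke+b\big)<p,\qquad 2a\big(a^{-1}ba_1+a_2\big)e(1-p)^{-1}<b.$$
The first inequality is equivalent to $d\big(\frac32Ke+(1+p)b\big)<p$, and the second is the strict form of the second inequality in (6). So they imply (6).

The radii $b$ and $e$ in [9] are unspecified constants from a perturbation theorem, which the statement allows to be reduced as necessary. Condition (7) makes the required smallness explicit. Since $\eta\le\frac12Ke+2b$, it holds for all $b$ and $e$ below thresholds that do not depend on $p$.

The starting conditions and the estimates are those of [9]. (The term $N_C(x_n)$ in the statement there is a misprint for $N_C(x_{n+1})$.) In addition, the coefficient of $Ke$ has dropped from $\frac32$ to $\frac12$, and each iterate is shown to be the closest solution of its subproblem.

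## 4. Q-Superlinear Convergence.

The next result is Theorem 2 of [9], without its assumption that the matrices are bounded. Its hypothesis on the matrices is the condition of Dennis and Moré [6], written so that zero steps are allowed.

**Theorem 2.** *Let $x^*$ be a strongly regular solution of (1). Let points $x_k\in D$ and matrices $B_k$ satisfy (8), with $x_k\to x^*$. Put $s_k:=x_{k+1}-x_k$, and suppose that*
$$\|(B_k-A)s_k\|\le\varepsilon_k\|s_k\|,\qquad 0\le\varepsilon_k\to0.$$
*Then $x_k$ converges Q-superlinearly to $x^*$.*

**Proof.** Put $t_k:=\|x_k-x^*\|$, and let $h_k$ be the map of Lemma 2 for $(x_k,B_k)$. By (4),
$$\|h_k(x_{k+1})\|\le\tfrac12Kt_k^2+\varepsilon_k(t_k+t_{k+1})\to0.$$
For large $k$ we therefore have $h_k(x_{k+1})\in Y$ and $x_{k+1}\in V$. Lemma 2 then gives $x_{k+1}=\sigma(h_k(x_{k+1}))$, so $t_{k+1}\le d\|h_k(x_{k+1})\|$. Once $d\varepsilon_k<1$, this rearranges to
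$$t_{k+1}\le\frac{d\big(\frac12Kt_k+\varepsilon_k\big)}{1-d\varepsilon_k}\,t_k,$$
and the coefficient tends to zero. ∎

## 5. Computational Examples.

In both examples $n=1$, $D=R$, $x^*=0$ and $a=d=1$.

The first example shows that the inequality $d\eta\le p$ is exact for a single step. Take $C=R$ and $F(x)=x+\frac12Kx^2$. From $x=t>0$ and $B=1-b$, with $0<b<1$, the step gives
$$x_+=-\frac{\frac12Kt+b}{1-b}\,t.$$
Hence $|x_+|\le pt$ if and only if $\frac12Kt+(1+p)b\le p$.

The second example shows that some restriction of $e$ relative to $V$ is necessary. Take $C=[0,\infty)$ and $F(x)=1-x$, so that $A=-1$ and $K=0$. With $V=Y=[-\frac14,\frac14]$ we have $\sigma\equiv0$. Let $P=W=R$ and
$$b=0.01,\quad e=0.6,\quad p=0.02,\quad a_1=0.0001,\quad a_2=0.008,$$
and start from $x_0=0.55$, $B_0=-0.996$. Define $U(x_0,B_0)=\{B_0+0.008\}$, and $U(x,B)=\{B\}$ at every other pair.

The first subproblem has the two solutions $0$ and $0.55+0.45/0.996=1.0018\ldots$. The latter is closer to $x_0$, so $m>1$ at the initial pair and (5) holds. Every hypothesis of Theorem 1 is satisfied except $\mathbb B(x^*,3e)\subset V$. The two inequalities quoted from [9] hold as well. Nevertheless $|B_1-A|=0.012>b$, whichever solution is taken as $x_1$. Thus the reduction of $e$ that is permitted in [9], and specified in (7), cannot be omitted.
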